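# POLYNOMIAL SIMULATION OF LINEAR TRANSFORMERS BY SINGLE-STAGE JANOSSY POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear Transformer chooses its token features after aggregating its input, whereas a Janossy pooling network fixes its features in advance. This difference has been proposed as the source of an exponential separation between the two. We show that its cost is only polynomial. Every one-layer linear Transformer with bounded Λ-Lipschitz token features and a G-Lipschitz readout is approximated to accuracy ε, uniformly over probability measures, by one Janossy pooling whose arity and latent dimension are polynomial in the dimensions, in G/ε, and in **log Λ**. Exponentially large weights before the last pooling are therefore harmless. Neither resource suffices alone: bounded arity can force exponential latent dimension, and bounded latent dimension can force exponential arity. For moderate Λ and features that depend on the barycenter, we find a sharp transition at arity Θ(Λ²). The simulation fails for softmax attention, where an explicit head forces arity plus latent dimension to be at least a power of Λ. Our main tool encodes every possible run of the multiplicative weights method in a few fixed polynomials of low degree.

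## 1 INTRODUCTION

Janossy pooling (Murphy et al., 2019) averages a feature map over all $r$-tuples of input elements and applies a readout to the resulting vector in $\mathbb R^M$. Its two resources are the arity $r$ and the latent dimension $M$. The case $r=1$ is DeepSets (Zaheer et al., 2017). A linear Transformer (Katharopoulos et al., 2020) aggregates twice, so the features in its second average can depend on the first.

Anonymous (2027) separated these architectures on probability measures over $\mathbb S^{d-1}$. Their target is a rescaling of $\int|\langle x,m_\rho\rangle|\,d\rho(x)$, where $m_\rho$ is the barycenter of $\rho$. A linear Transformer computes it with one pooled feature, while every fixed arity requires $M$ exponential in $d$. They attribute the gap to adaptivity: a fixed feature map must be ready for every barycenter. Their construction also has a second ingredient, a readout that multiplies by roughly $4^d$.

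To isolate adaptivity, keep their attention head and move the large constant inside the integral:

$$f_\Lambda(\rho)=\int\cos\big(\Lambda\langle x,m_\rho\rangle\big)\,d\rho(x),\qquad \Lambda=4^d. \tag{1}$$

There are now too many possible features to store each of their averages. A tuple of polynomially many elements also locates $m_\rho$ far too coarsely to tell which feature is needed. This leads to the following question.

*Can a fixed feature map simulate such an attention layer if arity and latent dimension both grow polynomially?*

The answer is yes. Our contributions are as follows.

- We simulate one-layer linear Transformers with arity and latent dimension polylogarithmic in the Lipschitz constant of their token features. Discretization and subsampling both cost a power of that constant.
- We show that $\mathrm{poly}(\log B,\log L)$ fixed polynomials of degree $O(\log B\log L)$ determine any $B$ prescribed bounded averages of every distribution on $L$ points, to constant accuracy.
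- We prove a lower bound on $\binom{r+M}{r}$, which shows that both resources are needed. It also gives the sharp arity threshold for moderate Lipschitz constants.
- We give a softmax head that remains hard when both resources are subexponential, even with the identity readout.

## 2 RELATED WORK

**Latent dimension of invariant networks.** For sequences of fixed length $N$, DeepSets are universal with latent dimension polynomial in $N$ and $d$ (Wang et al., 2024). Syed et al. (2026) prove lower bounds for Janossy pooling in that setting. Zweig & Bruna (2022) obtain exponential separations for analytic networks. Bhattacharyya (2026) compiles invariant networks into stacked DeepSets, using many rounds of pooling and an overhead nearly linear in the input size. Our simulation uses one round and does not depend on $N$. The closest work is Anonymous (2027). From it we borrow the device of splitting a measure into a part that stores data and a part that sets the barycenter.

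**Simulation by subsampling.** Evaluating a Transformer on $r$ sampled tokens gives error $O(r^{-1/2})$ (Levin & Chandrasekaran, 2026). Averaging over the samples gives a Janossy network with $M=1$. For Λ-Lipschitz features this route needs arity of order $\Lambda^2$, where ours depends on $\log^2\Lambda$.

**Query release and sketching.** A short list of violated queries describes a distribution through multiplicative weights (Hardt & Rothblum, 2010; see also Aaronson, 2005). We also use weights that favor good candidates (McSherry & Talwar, 2007), nets of small samples (Blum et al., 2008), and stable random projections (Indyk, 2006). Cohen et al. (2022) relate general Lipschitz encoders to metric entropy, but pooling requires polynomial encoders. Our new step is a weighting of the whole tree of runs by low-degree polynomials that concentrates on accurate hypotheses. Our counting argument follows Warren (1968) and Goldberg & Jerrum (1995).

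## 3 SETUP AND MAIN RESULTS

**Notation.** Throughout, $d\ge3$ and $\Omega=\mathbb S^{d-1}$. The space $\mathcal P(\Omega)$ of probability measures is compact in the weak-∗ topology. We write $|\cdot|$ for the Euclidean norm, $\mathbb B^p$ for the closed unit ball of $\mathbb R^p$, and $\Delta_L$ for the probability vectors in $\mathbb R^L$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Architectures

The class $\mathcal G^{(r)}_M$ consists of the functionals

$$g(\rho)=\phi_2\big(Z(\rho)\big),\qquad Z(\rho)=\int\phi_1\,d\rho^{\otimes r},$$

with $\phi_1\in C(\Omega^r;\mathbb R^M)$ and $\phi_2\in C(\mathbb R^M)$. We call $Z$ the pooled representation and set

$$E_{r,M}(F)=\inf_{g\in\mathcal G^{(r)}_M}\ \sup_{\rho\in\mathcal P(\Omega)}|F(\rho)-g(\rho)|.$$

For affine maps $\mathcal A_Q,\mathcal A_K$ into $\mathbb R^{d_k}$ and $\mathcal A_V$ into $\mathbb R^{d_v}$, a one-layer linear Transformer is

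$$T(\rho)=\varphi_2\Big(\int\varphi_1\big(x,D_\rho\mathcal A_Q(x)\big)\,d\rho(x)\Big),\qquad D_\rho=\int\mathcal A_V\mathcal A_K^\top\,d\rho .$$

The first argument of $\varphi_1$ is a skip connection. Omitting it gives the model of Anonymous (2027). We work with a slightly larger class.

**Definition 3.1.** A *two-stage functional* with steepness $\Lambda\ge1$ and gain $G\ge1$ has the form

$$F(\rho)=\varphi_2\Big(\int\varphi(x,\theta_\rho)\,d\rho(x)\Big),\qquad\theta_\rho=\int\psi\,d\rho .$$

Here $\psi:\Omega\to\mathbb B^p$ is continuous, $\varphi_2$ is $G$-Lipschitz for $\|\cdot\|_\infty$, and $\varphi:\Omega\times\mathbb B^p\to[-1,1]^J$ satisfies

$$\|\varphi(x,\theta)-\varphi(x',\theta')\|_\infty\le\Lambda\big(|x-x'|+|\theta-\theta'|\big).$$

Rescale the affine maps of $T$ to send $\mathbb B^d$ into unit balls. If $\varphi_1$ is then bounded by 1 and Λ-Lipschitz, $T$ is two-stage with state $\theta_\rho=D_\rho$, $p=d_kd_v$ and steepness $2\Lambda$. Several heads are handled by concatenating and rescaling their states.

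### 3.2 Main results

**Polynomial simulation.**

**Theorem 3.2 (Simulation by Janossy pooling).** *Let $F$ be two-stage and let $0<\varepsilon\le1$. Put $\delta=\varepsilon/G$ and*

$$s=\log J+p\log(30\Lambda/\delta),\qquad t=d\log(30\Lambda/\delta).$$

*Then $E_{r,M}(F)\le\varepsilon$ for some*

$$r\le C\,st/\delta^3,\qquad M\le C\,(st)^3/\delta^6 .$$

At fixed accuracy, $f_\Lambda$ is therefore approximated with $r=O(d^2\log^2\Lambda)$ and $M=O(d^6\log^6\Lambda)$. Both resources are also polynomial whenever $G/\varepsilon$ is polynomial and $\varphi_1$ is a clipped ReLU network of polynomial size whose weights have polynomially many bits. Taking empirical measures gives one approximating network for all sequence lengths.

The construction prepares for all states at once, using the following result.

**Theorem 3.3 (Polynomial sketch).** *Let $\Phi\in[-1,1]^{B\times L}$ with $B,L\ge2$, and let $0<\delta\le1$. There are $M\le C\delta^{-6}(\log B\log L)^3$ polynomials $P_1,\dots,P_M$, positive on $\Delta_L$ and of degree at most $C\delta^{-3}\log B\log L$, such that for all $u,u'\in\Delta_L$,*

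$$\max_j|\log P_j(u)-\log P_j(u')|\le\tfrac12\quad\Longrightarrow\quad\|\Phi u-\Phi u'\|_\infty\le\delta .$$

With polynomials of degree one, $\Omega(L)$ measurements can be necessary even when $B\le L$. The proof of Proposition 3.7 gives an example.

**Remark 3.4.** The polynomial dependence on the gain is necessary. Apply Lemma 4.11 of Anonymous (2027) with $d=3$ and even harmonic degree $q$. Their target has steepness 1 and, by their equations (4) and (15), gain $G=\Theta(q^3)$. Error below 1 requires $Mr^2\ge2q+1=\Theta(G^{1/3})$. Thus large weights after the last pooling cost a power, while large weights before it cost a power of the logarithm.

**Necessity of both resources.** For scalar $\varphi$, write $F_\varphi(\rho)=\int\varphi(x,m_\rho)\,d\rho(x)$. This is a linear Transformer with uniform attention and the identity readout.

**Theorem 3.5 (Joint lower bound).** *For every $d\ge3$ and $\Lambda\ge1$ there is a Λ-Lipschitz $\varphi:\Omega\times\mathbb B^d\to[-1,1]$ such that, for all $r,M\ge1$, the inequality $E_{r,M}(F_\varphi)<1/8$ implies*

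$$\log\binom{r+M}{r}\ \ge\ c\,d\,\log\frac{c\Lambda}{\sqrt r\,\max\{1,r/d\}^{8}} .$$

**Corollary 3.6.** *Let $\Lambda\ge C$ and let $F_\varphi$ be as in Theorem 3.5.*

(i) *If $r>64\Lambda^2+1$, then $E_{r,1}(F_\varphi)<1/8$. This holds for every Λ-Lipschitz $\varphi$.*

(ii) *If $r\le\min\{d,c\Lambda^2\}$, error below $1/8$ requires $M\ge e^{cd/r}-1$.*

(iii) *If $r\le\Lambda^{1/10}$, error below $1/8$ requires $\min\{r,M\}\log(r+M)\ge c\,d\log\Lambda$.*

For $\Lambda=o(\sqrt{d/\log d})$, the least arity that permits polynomial latent dimension is therefore $\Theta(\Lambda^2)$. Theorem 3.2 shows that this quadratic growth stops. For $\Lambda\ge\max\{d,C\}$, the least sufficient value of $r+M$ is $(d\log\Lambda)^{\Theta(1)}$.

The explicit functional (1) already defeats both extreme strategies.

**Proposition 3.7 (The cosine functional).** *Let $\Lambda\ge C$ and suppose that $E_{r,M}(f_\Lambda)<1/4$. Then $M\log(r+M)\ge c\log\Lambda$. If $r=1$, then $M\ge c\Lambda$.*

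**Softmax attention.** Consider the single head

$$S_\Lambda(\rho)=\int\cos\big(\Lambda\,\mathrm{Soft}_\rho(x)\big)\,d\rho(x),\qquad \mathrm{Soft}_\rho(x)=\frac{\int e^{\Lambda(x_1y_1+x_2y_2)}\,y_3\,d\rho(y)}{\int e^{\Lambda(x_1y_1+x_2y_2)}\,d\rho(y)} .$$

**Theorem 3.8 (Lower bound for softmax).** *If $E_{r,M}(S_\Lambda)<1/4$, then $r+M\ge c\Lambda^{1/6}$.*

**Remark 3.9.** The skip connection in Theorem 3.5 can be removed. Given $\rho$, let $\tilde\rho\in\mathcal P(\mathbb S^{2d-1})$ be the law of $(x,y)/\sqrt2$, where $x\sim\rho$ and $y$ is independent and uniform on Ω. On $\tilde\rho$, the head $\mathcal A_Q=(x,1)$, $\mathcal A_K=(y,1)$, $\mathcal A_V=(y,x)$ outputs $(x/d,m_\rho)$. A Transformer without a skip connection, of steepness $O(d\Lambda)$, thus maps $\tilde\rho$ to $F_\varphi(\rho)$. Integrating out the $y$ variables turns $r$-ary features of $\tilde\rho$ into $r$-ary features of $\rho$, so the lower bound transfers.

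Section 4 gives the constructions and the main lemmas. Appendices A and B contain the complete proofs.

## 4 PROOF SKETCHES

### 4.1 Proof sketch of Theorems 3.2 and 3.3

Let $\mathcal Q$ be the list of the $2B$ rows of $\Phi$ and $-\Phi$. Write $\|z\|_\Phi=\|\Phi z\|_\infty=\max_{q\in\mathcal Q}\langle q,z\rangle$. Set

$$\eta=\delta/5,\qquad H=\lceil8\eta^{-2}\log L\rceil,\qquad k=\lceil8\eta^{-1}\log(200B)\rceil,\qquad r=2kH .$$

**Step 1: Weighting all runs of multiplicative weights.** Each word $\sigma=(q_1,\dots,q_j)$ over $\mathcal Q$, with $0\le j\le H$, defines a hypothesis $\mu_\sigma\in\Delta_L$ by

$$\mu_\sigma(x)\propto\exp\Big(\frac\eta2\sum_{i\le j}q_i(x)\Big).$$

The hypotheses do not depend on the input $u$. Define polynomials in $u$ by

$$w_\emptyset=1,\qquad w_{\sigma q}(u)=w_\sigma(u)\Big(1+\frac{\langle q,u-\mu_\sigma\rangle-\eta}{4}\Big)^k. \tag{2}$$

On $\Delta_L$ the expression in parentheses is at least $1/4$. Let $W(u)=\sum_\sigma w_\sigma(u)$. Call $\sigma$ *accurate for $u$* if $\|u-\mu_\sigma\|_\Phi\le2\eta$.

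**Lemma 4.1 (Concentration).** *For every $u\in\Delta_L$, the words that are not accurate for $u$ have total weight at most $W(u)/50$.*

An inaccurate word of length below $H$ has a much heavier child. The regret bound makes every word of length $H$ light.

**Step 2: Compressing the tree.** Let $\xi_\sigma$ be independent copies of $\gamma^{-2}$, where $\gamma$ is a standard Gaussian, and set

$$P(u)=\sum_\sigma\xi_\sigma w_\sigma(u)^2 .$$

This polynomial has degree at most $r$ and is positive on $\Delta_L$.

**Lemma 4.2 (Stability and separation).** *For every realization of $\xi$, the function $\log P$ is $r$-Lipschitz on $\Delta_L$ for $\|\cdot\|_\Phi$. If $\|u-u'\|_\Phi>4\eta$, then $|\log P(u)-\log P(u')|\ge\log2$ with probability at least $1/10$.*

**Step 3: Passing to all inputs.** The simplex has small nets in the seminorm $\|\cdot\|_\Phi$. Independent copies of $P$ separate all distant pairs of net points, and stability extends this to all distant pairs. This proves Theorem 3.3.

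**Step 4: Selecting the feature in the readout.** Let the rows of $\Phi$ be the token features at a net of states. We pool the polynomials $P_j$ together with the exact state $\theta_\rho$. Two inputs with the same representation then use the same feature and have nearly the same average of it. This suffices by the next lemma.

**Lemma 4.3 (Continuous readout).** *Let $F:\mathcal P(\Omega)\to\mathbb R$ and $Z:\mathcal P(\Omega)\to\mathbb R^M$ be continuous. Suppose that $Z(\rho)=Z(\rho')$ implies $|F(\rho)-F(\rho')|<\varepsilon$. Then some continuous $\phi_2$ satisfies $|F-\phi_2\circ Z|\le\varepsilon$ everywhere.*

### 4.2 Proof sketch of Theorems 3.5 and 3.8

Each lower bound exhibits two measures with the same pooled representation. Any readout then errs by at least half the difference of their target values.

**Step 1: One encoder misses most queries.** We store a vector $a\in[-1,1]^n$ in the masses of some tokens.

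**Lemma 4.4 (Wide fibers).** *Let $n=144M$ and let $Z:[-1,1]^n\to\mathbb R^M$ be continuous. For at least half of all $\zeta\in\{\pm1\}^n$ there are $a,a'$ with $Z(a)=Z(a')$ and $\langle\zeta,a-a'\rangle\ge n/2$.*

**Step 2: There are more barycenters than encoder parameters.** We assign an independent random query to each point of a packing of barycenters. We realize those barycenters by measures on one small set of tokens.

**Lemma 4.5 (Realizing barycenters).** *Let $\lambda=\max\{1,r/d\}$. There is a finite $Y\subset\Omega$ whose convex hull contains $\frac1{2\sqrt r}\mathbb B^d$ and for which $\binom{|Y|+r}{r}\le(140\lambda^2)^d$.*

On these measures every Janossy encoder is a polynomial with few coefficients. Counting sign patterns shows that no choice of coefficients answers all the assigned queries.

**Step 3: Softmax amplifies many masses separately.** On suitable inputs, $S_\Lambda$ is close to $\frac1n\sum_j\cos(\Lambda a_j/\sqrt2)$. Small movements within a fiber can then change the output by a constant.

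**Lemma 4.6 (Free coordinates).** *Let $Z:\mathbb R^n\to\mathbb R^M$ be polynomial of degree at most $r$, with $M<n$. There are $a^*\in\mathbb B^n$ and a set $I$ of at most $M$ coordinates with the following property. Whenever $|h_j|\le1/(40r^2M^2n^2)$ for all $j\notin I$, some $a\in\mathbb B^n$ satisfies $Z(a)=Z(a^*)$ and $a_j=a_j^*+h_j$ for all $j\notin I$.*

## 5 CONCLUDING REMARKS

A fixed feature map of polynomial arity can retain the averages of exponentially many bounded features in polynomially many numbers. The readout can then select the feature that linear attention would have chosen. Exponential separations that hold for all polynomial arities need a further ingredient, such as exponential readout gain or softmax attention.

**Limitations.** Our polynomial exponents do not match. For exponentially large Λ, the arity needed for barycentric targets at polynomial latent dimension lies between $d\log\Lambda$, up to a logarithmic factor, and $(d\log\Lambda)^2$. As in Anonymous (2027), feature maps and readouts are arbitrary continuous functions, and we do not claim that ours can be evaluated efficiently. The map $\varphi$ in Theorem 3.5 is random and need not be a small network. All lower bounds are in the uniform norm.

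## A POLYNOMIAL SIMULATION

### A.1 The polynomial sketch

*Proof of Lemma 4.1.* Consider first a word $(q_1,\dots,q_H)$ of full length. Let $\mu_j$ be the hypothesis of its prefix of length $j$, and put $N_j=\sum_x\exp(\frac\eta2\sum_{i\le j}q_i(x))$. Hoeffding's lemma gives

$$\log(N_j/N_{j-1})\le\tfrac\eta2\langle q_j,\mu_{j-1}\rangle+\tfrac{\eta^2}8 .$$

We also have $N_0=L$ and $\log N_H\ge\frac\eta2\sum_j\langle q_j,u\rangle$. Summing gives the usual regret bound

$$\sum_{j=1}^H\langle q_j,u-\mu_{j-1}\rangle\le\frac{2\log L}\eta+\frac{\eta H}4\le\frac{\eta H}2 .$$

By (2) and $1+z\le e^z$, the word has weight at most $e^{-k\eta H/8}\le(200B)^{-H}$. There are $(2B)^H$ such words, and $W(u)\ge w_\emptyset=1$. Their total weight is therefore at most $W(u)/100$.

Now let $\sigma$ be inaccurate and of length below $H$. Some $q\in\mathcal Q$ has $\langle q,u-\mu_\sigma\rangle>2\eta$, so

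$$w_{\sigma q}(u)\ge(1+\eta/4)^kw_\sigma(u)\ge e^{k\eta/8}w_\sigma(u)\ge100\,w_\sigma(u).$$

Distinct words have distinct children. These words therefore also have total weight at most $W(u)/100$. ∎

*Proof of Lemma 4.2.* Each affine factor in (2) is at least $1/4$ and is $\frac14$-Lipschitz, so its logarithm is 1-Lipschitz. Each $w_\sigma^2$ is a product of at most $r$ such factors. Hence $w_\sigma(u)^2\le e^{r\|u-u'\|_\Phi}w_\sigma(u')^2$. Summing against the positive $\xi_\sigma$ proves the first claim.

For the second, recall that $\mathbb E\,e^{-z/\gamma^2}=e^{-\sqrt{2z}}$ for $z\ge0$. For $b_\sigma\ge0$, it follows that

$$\sum_\sigma\xi_\sigma b_\sigma^2\ \text{ has the law of }\ \Big(\sum_\sigma b_\sigma\Big)^2\gamma^{-2}. \tag{3}$$

By symmetry, assume $W:=W(u)\ge W(u')$. Let $S$ be the set of words accurate for $u$. None of them is accurate for $u'$. Lemma 4.1 gives

$$\sum_{\sigma\in S}w_\sigma(u)\ge0.98W,\qquad\sum_{\sigma\in S}w_\sigma(u')\le0.02W,\qquad\sum_{\sigma\notin S}w_\sigma(u')\le W .$$

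Let $X_1,X_2,X_3$ be the corresponding three sums of $\xi_\sigma w_\sigma^2$. By (3),

$$\begin{aligned}\Pr[X_1\ge4W^2]&\ge\Pr[|\gamma|\le0.49]>0.37,\\ \Pr[X_2>W^2]&\le\Pr[|\gamma|\le0.02]<0.02,\\ \Pr[X_3\le W^2]&\ge\Pr[|\gamma|\ge1]>0.31.\end{aligned}$$

The variable $X_3$ is independent of $(X_1,X_2)$. With probability at least $0.35\cdot0.31>0.1$, we therefore have both $P(u)\ge X_1\ge4W^2$ and $P(u')=X_2+X_3\le2W^2$. ∎

*Proof of Theorem 3.3.* Put $\tau=1/(12r)$, so that $\tau\le\eta/2$. Let $n=\lceil2\tau^{-2}\log(4B)\rceil$. For the empirical distribution $\hat u$ of $n$ independent samples from $u$, Hoeffding's inequality gives

$$\Pr\big[\|\hat u-u\|_\Phi>\tau\big]\le2Be^{-n\tau^2/2}\le\tfrac12 .$$

The empirical distributions of size $n$ thus form a $\tau$-net of $\Delta_L$ with at most $L^n$ points.

Take $M=\lceil21n\log L\rceil$ independent copies $P_j$ of $P$. Since $L^{2n}(9/10)^M<1$, Lemma 4.2 yields a realization in which every pair of net points at distance above $4\eta$ has logarithmic gap at least $\log2$ in some coordinate.

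Suppose that $\|u-u'\|_\Phi>\delta=5\eta$. Net points within $\tau$ of $u$ and $u'$ are then more than $4\eta$ apart. For some $j$, the Lipschitz bound gives

$$|\log P_j(u)-\log P_j(u')|\ge\log2-2r\tau>\tfrac12 .$$

Finally, $r=O(\delta^{-3}\log B\log L)$ and $M=O(r^2\log B\log L)$. ∎

### A.2 From the sketch to a pooling network

*Proof of Lemma 4.3.* The pairs with $|F(\rho)-F(\rho')|\ge\varepsilon$ form a compact set on which $Z(\rho)\ne Z(\rho')$. On this set, $|Z(\rho)-Z(\rho')|\ge\beta$ for some $\beta>0$. Define the Lipschitz function

$$\phi_2(z)=\min_{\rho'}\Big\{F(\rho')+\frac{2\sup|F|}{\beta}\,|z-Z(\rho')|\Big\}.$$

Let $z=Z(\rho)$. The choice $\rho'=\rho$ shows that $\phi_2(z)\le F(\rho)$. Every $\rho'$ either has $F(\rho')>F(\rho)-\varepsilon$ or pays a penalty of at least $2\sup|F|$. Hence $\phi_2(z)\ge F(\rho)-\varepsilon$. ∎

*Proof of Theorem 3.2.* Put $\kappa=\delta/(10\Lambda)$. Choose maximal $\kappa$-separated sets $X\subset\Omega$ and $\Theta\subset\mathbb B^p$. By comparison of volumes, $|X|\le(3/\kappa)^d$ and $|\Theta|\le(3/\kappa)^p$.

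Define $\Phi_{(\theta,i),x}$ to be the $i$-th coordinate of $\varphi(x,\theta)$, for $\theta\in\Theta$, $i\le J$ and $x\in X$. This matrix has $\log B\le s$ and $\log L\le t$. Apply Theorem 3.3 to it with accuracy $\delta/2$.

Let $(\chi_x)_{x\in X}$ be a continuous partition of unity subordinate to the open balls of radius $\kappa$ about $X$. Put $u(\rho)=(\int\chi_x\,d\rho)_{x\in X}$ and

$$Z(\rho)=\big(\theta_\rho,\ (P_j(u(\rho)))_j\big).$$

For $j\le r$, the monomial $u_{x_1}(\rho)\cdots u_{x_j}(\rho)$ is the integral of $\chi_{x_1}(y_1)\cdots\chi_{x_j}(y_j)$ against $\rho^{\otimes r}$. Thus $Z$ is an $r$-ary pooled representation with a continuous feature map. Since $p\le s$, its arity and dimension obey the stated bounds.

Suppose that $Z(\rho)=Z(\rho')$. Choose $\theta\in\Theta$ within $\kappa$ of $\theta_\rho=\theta_{\rho'}$. Then

$$\Big\|\int\varphi(y,\theta_\rho)\,d\rho(y)-\sum_{x\in X}u_x(\rho)\varphi(x,\theta)\Big\|_\infty\le2\Lambda\kappa=\delta/5,$$

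and the same holds for $\rho'$. Theorem 3.3 gives $\|u(\rho)-u(\rho')\|_\Phi\le\delta/2$. Therefore

$$|F(\rho)-F(\rho')|\le G(\delta/2+2\delta/5)<\varepsilon .$$

Both $F$ and $Z$ are weak-∗ continuous, so Lemma 4.3 completes the proof. ∎

## B LOWER BOUNDS

### B.1 The joint lower bound

*Proof of Lemma 4.4.* Let $\pi:\mathbb R^n\to[-1,1]^n$ clip each coordinate, and let $v$ be a standard Gaussian vector. By Lemma C.1 and Markov's inequality, there is a fiber of $Z\circ\pi$ that lies within $3\sqrt M$ of $v$ with probability at least $8/9$. By symmetry, the same fiber has this property for $-v$.

Since $\mathbb E\min\{|v_1|,1\}>0.63$ and $n\ge144$, Hoeffding's inequality gives $\|\pi v\|_1\ge n/2$ with probability at least $8/9$. All three events hold with probability at least $2/3$.

When they do, let $a,a'$ be the images under $\pi$ of points of the fiber near $v$ and $-v$. The map $\pi$ is odd and 1-Lipschitz. For $\zeta=\operatorname{sign}v$ we obtain

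$$\langle\zeta,a-a'\rangle\ge2\|\pi v\|_1-6\sqrt{Mn}\ge n/2 .$$

The vector $\zeta$ is uniformly distributed, which proves the claim. ∎

*Proof of Lemma 4.5.* Split the coordinates into $b=\min\{r,d\}$ nonempty blocks of size at most $\lceil d/b\rceil$. Let $Y$ be the union of $\frac12$-nets of the unit spheres of the blocks, each of size at most $5^{\lceil d/b\rceil}$.

Every unit vector $v$ has a block of norm at least $b^{-1/2}$. Hence $\max_{y\in Y}\langle y,v\rangle\ge1/(2\sqrt b)\ge1/(2\sqrt r)$, which proves the inclusion.

If $r\le d$, then $\binom{|Y|+r}r\le\big(e(1+5^{2d/r})\big)^r\le(50e)^d$. If $r>d$, then $|Y|=2d$ and $\binom{2d+r}{2d}\le(3e\lambda/2)^{2d}$. ∎

*Proof of Theorem 3.5.* Write $Q=\binom{r+M}r$ and $\lambda=\max\{1,r/d\}$. Let $c_0$ be a sufficiently small absolute constant. Call the pair $(r,M)$ *small* if

$$Q^{600}\le\Big(\frac{c_0\Lambda}{\sqrt r\,\lambda^8}\Big)^d. \tag{4}$$

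It suffices to find one $\varphi$ with $E_{r,M}(F_\varphi)\ge1/8$ for all small pairs. We may assume that a small pair exists. Every small pair satisfies $\Lambda\ge\sqrt r/c_0$.

**The target.** Put $\kappa=2/\Lambda$, and let $\Theta$ be a maximal $\kappa$-separated subset of $\mathbb B^d$. Lift a maximal $\kappa$-separated subset of $\frac12\mathbb B^{d-1}$ to the upper hemisphere. This gives at least $(\Lambda/4)^{d-1}$ tokens which, together with their negatives, are $\kappa$-separated. Group them into pairs $(x_i,x_i')$, discarding at most one token.

Choose independent uniform signs $\zeta_{\theta,i}$ and prescribe

$$\varphi(\pm x_i,\theta)=\zeta_{\theta,i},\qquad\varphi(\pm x_i',\theta)=-\zeta_{\theta,i}\qquad(\theta\in\Theta).$$

These values are Λ-Lipschitz. Extend them by McShane's theorem and clip to $[-1,1]$.

**The inputs.** Fix a small pair and put $n=144M$. By (4), $n\le144(c_0\Lambda)^{d-1}$, so at least $n$ pairs of tokens are available. Let $\Theta_r=\Theta\cap\frac1{4\sqrt r}\mathbb B^d$. The balls of radius $\kappa$ about $\Theta_r$ cover $\frac1{8\sqrt r}\mathbb B^d$, so

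$$|\Theta_r|\ge\Big(\frac{\Lambda}{16\sqrt r}\Big)^d. \tag{5}$$

For $\theta\in\Theta_r$, Lemma 4.5 provides a probability measure $\beta_\theta$ on $Y$ with barycenter $2\theta$. For $a\in[-1,1]^n$, set

$$\rho_{a,\theta}=\frac12\beta_\theta+\frac1{8n}\sum_{i=1}^n\Big[(1+a_i)(\delta_{x_i}+\delta_{-x_i})+(1-a_i)(\delta_{x_i'}+\delta_{-x_i'})\Big].$$

This probability measure has barycenter $\theta$. With $\zeta_\theta=(\zeta_{\theta,i})_{i\le n}$,

$$F_\varphi(\rho_{a,\theta})-F_\varphi(\rho_{a',\theta})=\frac{\langle\zeta_\theta,a-a'\rangle}{2n}. \tag{6}$$

**Counting encoders.** Every $r$-ary pooled representation of $\rho_{a,\theta}$ is a polynomial map $Z_\alpha(a,\beta_\theta)$ of degree at most $r$ in $a$ and the weights of $\beta_\theta$. Its coefficient vector $\alpha$ lies in $\mathbb R^K$, where

$$n+r\le K=M\binom{n+|Y|+r}{r}\le Q^{145}(140\lambda^2)^d .$$

Here we used $M\le Q$ and $\binom{i+j+r}r\le\binom{i+r}r\binom{j+r}r$. By (4) and (5), $|\Theta_r|\ge C_1K^4$, where $C_1$ can be made arbitrarily large by decreasing $c_0$.

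For $\theta\in\Theta_r$ and $\zeta\in\{\pm1\}^n$, define

$$U_{\theta,\zeta}=\big\{\alpha:\ \exists\,a,a'\in[-1,1]^n,\ \ Z_\alpha(a,\beta_\theta)=Z_\alpha(a',\beta_\theta),\ \ \langle\zeta,a-a'\rangle\ge n/2\big\}.$$

These sets do not depend on the random signs. Each is defined using $2n$ quantified variables and at most $6K$ polynomials of degree at most $K$. By Lemma C.2(i), membership in each is determined by the signs of at most $e^{CK^3}$ polynomials of degree at most $e^{CK^3}$.

By Lemma C.2(ii), the number of membership patterns in the family $(U_{\theta,\zeta})$ is at most

$$|\Theta_r|^Ke^{CK^4}\le2^{|\Theta_r|/2},$$

provided $C_1$ is large enough.

**Choosing the signs.** Fix a pattern and a vector $\alpha$ that realizes it. For each $\theta$, Lemma 4.4 gives $\Pr[\alpha\in U_{\theta,\zeta_\theta}]\ge1/2$. These events are independent. The probability that some $\alpha\in\mathbb R^K$ lies in none of the sets $U_{\theta,\zeta_\theta}$ is therefore at most

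$$2^{|\Theta_r|/2}\,2^{-|\Theta_r|}\le4^{-(r+M)} .$$

The sum over all small pairs is at most $1/9$. Fix signs for which none of these failures occurs. By (6), every encoder with a small pair $(r,M)$ then identifies two measures whose target values differ by at least $1/4$. ∎

*Proof of Corollary 3.6.* For (i), pool the feature $\varphi\big(y_1,\frac1{r-1}\sum_{i=2}^ry_i\big)$ and use the identity readout. The error is at most

$$\Lambda\,\mathbb E\Big|\frac1{r-1}\sum_{i=2}^ry_i-m_\rho\Big|\le\frac\Lambda{\sqrt{r-1}} .$$

In (ii), Theorem 3.5 gives $\log\binom{r+M}r\ge cd$, and $\binom{r+M}r\le(M+1)^r$. For (iii), use $\sqrt r\max\{1,r/d\}^8\le\Lambda^{0.85}$ and $\binom{r+M}r\le(r+M)^{\min\{r,M\}}$. ∎

### B.2 The cosine functional

*Proof of Proposition 3.7.* Given frequencies $\omega_1,\dots,\omega_n\in[0,\Lambda/2]$, choose $x_j\in\Omega$ with first coordinate $2\omega_j/\Lambda$. For $u\in\Delta_n$ and $\theta\in[0,1]$, let

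$$\rho_{u,\theta}=\frac14\sum_ju_j(\delta_{x_j}+\delta_{-x_j})+\frac{1+\theta}4\delta_{e_1}+\frac{1-\theta}4\delta_{-e_1}.$$

The barycenter is $\theta e_1/2$. Therefore

$$f_\Lambda(\rho_{u,\theta})-f_\Lambda(\rho_{u',\theta})=\frac12\sum_j(u_j-u_j')\cos(\omega_j\theta). \tag{7}$$

Fix a network with error below $1/4$. It cannot identify two inputs for which (7) is at least $1/2$.

**Arity one.** Take $n=\lfloor\Lambda/(2\pi)\rfloor$ and $\omega_j=\pi(j-\frac12)$. The discrete cosine vectors $v_b=(\cos(\omega_jb/n))_j$, for $1\le b<n$, form an orthogonal basis of the zero-sum hyperplane, with $|v_b|^2=n/2$.

Suppose that $M\le(n-1)/2$. The zero-sum vectors $z$ with $\sum_jz_j(\phi_1(x_j)+\phi_1(-x_j))=0$ form a subspace of dimension at least $(n-1)/2$. Let $\Pi$ be the orthogonal projection onto it. Since $\sum_b|\Pi v_b|^2=\frac n2\operatorname{tr}\Pi$, some $z=\Pi v_b$ has $|z|^2\ge n/4$.

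Let $u,u'$ be the positive and negative parts of $2z/\|z\|_1$, and take $\theta=b/n$. The pooled representations agree, while (7) equals $|z|^2/\|z\|_1\ge|z|/\sqrt n\ge1/2$. This contradiction shows that $M>(n-1)/2$.

**General arity.** Take $n=M+2$ and $\omega_j=4^{j-n}\Lambda/2$. For $I\subset\{1,\dots,n\}$, let $V_I$ be the set of $\theta\in[0,1]$ at which the encoder identifies some $u$ supported in $I$ with some $u'$ supported outside $I$. By Lemma C.3, these $2^n$ sets cover $[0,1]$.

The representation is a polynomial of degree at most $r$ in $(u,\theta)$. By Lemma C.2(i) with one free variable, the sets $V_I$ have at most $(r+M)^{CM}$ boundary points in total. Some $V_I$ therefore contains a closed interval of length $\ell\ge(r+M)^{-CM}$.

For either choice of sign, a closed interval of length $8\pi/(3\omega)$ contains a subinterval of one quarter its length on which $\pm\cos(\omega\theta)\ge1/2$. If $\ell\ge8\pi/(3\omega_1)$, apply this successively to $\omega_1,\dots,\omega_n$. We obtain $\theta\in V_I$ with $\cos(\omega_j\theta)\ge1/2$ on $I$ and $\cos(\omega_j\theta)\le-1/2$ outside $I$. Then (7) is at least $1/2$, a contradiction.

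Hence $\Lambda\le C4^M(r+M)^{CM}$, which proves the claim. ∎

### B.3 Softmax attention

*Proof of Lemma 4.6.* Let $k\le M$ be the maximal rank of the Jacobian $DZ$. The case $k=0$ is trivial. Multiply each $k\times k$ minor of $DZ(a)$ by $1-|a|^2$. The resulting polynomials have degree at most $3rM$. Let $A>0$ be the largest absolute value that any of them attains on $\mathbb B^n$. Suppose it is attained at $a^*$ by a minor with column set $I$.

Let $U$ be the closed ball of radius $R=1/(18r^2M^2)$ about $a^*$. By Lemma C.4, the chosen polynomial has absolute value at least $A/2$ on $U\cap\mathbb B^n$. It vanishes on the unit sphere, so $U$ lies in the interior of $\mathbb B^n$. On $U$, the chosen minor is nonzero, its rows span the row space of $DZ$, and every other $k\times k$ minor is at most twice as large in absolute value.

Cramer's rule gives a smooth vector field $V(a)\in\ker DZ(a)$ on $U$ with $V_j=h_j$ for $j\notin I$ and $|V_i|\le2\|h\|_1$ for $i\in I$. Thus

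$$|V|\le(2M+1)\|h\|_1\le2n^2\|h\|_\infty<R .$$

The flow of $V$ from $a^*$ stays in $U$ for unit time and preserves $Z$. Its endpoint is the required point $a$. ∎

*Proof of Theorem 3.8.* Suppose that $\Lambda\ge C(r+M)^6$ with $C$ large, and put $n=4M$. For $a\in\mathbb B^n$, let $\rho_a$ give mass $(1\pm a_j)/(2n)$ to

$$x_j^\pm=\tfrac1{\sqrt2}\big(\cos(2\pi j/n),\ \sin(2\pi j/n),\ \pm1,\ 0,\dots,0\big),\qquad1\le j\le n .$$

Then $\mathrm{Soft}_{\rho_a}(x_j^\pm)$ is a convex combination of the numbers $a_i/\sqrt2$. Each $i\ne j$ has weight at most $e^{-\Lambda\sin^2(\pi/n)}\le e^{-4\Lambda/n^2}$. Using $e^{-z}\le2/z^2$, we obtain

$$\Big|S_\Lambda(\rho_a)-\frac1n\sum_j\cos(\Lambda a_j/\sqrt2)\Big|\le\sqrt2\,\Lambda n\,e^{-4\Lambda/n^2}\le\frac{n^5}\Lambda\le\frac14 .$$

Any pooled representation of $\rho_a$ is a polynomial of degree at most $r$ in $a$. Lemma 4.6 lets us shift at least $3M$ of the phases $\Lambda a_j/\sqrt2$ independently through $[-\pi,\pi]$ without changing it.

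One choice makes all these cosines equal to $1$ and gives $S_\Lambda\ge\frac12-\frac14$. Another makes them all $-1$ and gives $S_\Lambda\le-\frac12+\frac14$. Hence $E_{r,M}(S_\Lambda)\ge1/4$. ∎

## C AUXILIARY TOOLS

**Lemma C.1 (Gaussian waist inequality; Gromov, 2003; Klartag, 2017).** *Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. If $M\le n$ and $f:\mathbb R^n\to\mathbb R^M$ is continuous, there is $y\in\mathbb R^M$ such that, for every $R>0$,*

$$\gamma_n\big(f^{-1}(y)+R\,\mathbb B^n\big)\ge\gamma_M\big(R\,\mathbb B^M\big).$$

**Lemma C.2 (Semialgebraic bounds).** *Let $m,D\ge2$.*

(i) *(Renegar, 1992.) Let $\Psi(z,\alpha)$ be a Boolean combination of sign conditions on $m$ real polynomials of degree at most $D$ in $(z,\alpha)\in\mathbb R^n\times\mathbb R^K$. The truth of $\exists z\,\Psi(z,\alpha)$ is determined by the signs of at most $(mD)^{CnK}$ polynomials in $\alpha$, each of degree at most $(mD)^{Cn}$.*

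(ii) *(Warren, 1968; Goldberg & Jerrum, 1995.) Any $m$ real polynomials of degree at most $D$ on $\mathbb R^K$ realize at most $(CmD)^K$ sign vectors in $\{-1,0,1\}^m$.*

**Lemma C.3 (Topological Radon theorem; Bajmóczy & Bárány, 1979).** *Every continuous map $\Delta_{M+2}\to\mathbb R^M$ takes the same value at two probability vectors with disjoint supports.*

**Lemma C.4 (Markov inequality on the ball; Kellogg, 1928).** *A real polynomial $f$ of degree at most $D$ satisfies $\max_{\mathbb B^n}|\nabla f|\le D^2\max_{\mathbb B^n}|f|$.*
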